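# Testing Juntas over Dependent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Fischer, Kindler, Ron, Safra and Samorodnitsky showed that a function of $n$ *independent* random variables can be tested for depending on at most $J$ of them with $\mathrm{poly}(J)/\epsilon$ queries, non-adaptively and with one-sided error. Over arbitrary distributions, non-adaptive tests are known to need $2^{\Omega(J)}$ queries.

We replace independence by a spectral condition. Our test is non-adaptive and one-sided, sees the distribution only through samples, and makes $\tilde O(J/\gamma)/\epsilon$ queries, independently of $n$. Here $\gamma$ is a spectral gap of the Markov chain that resamples a $\Theta(1/J)$ fraction of the variables. The number of queries is $O(J^2\log J/\epsilon)$ for high-temperature Ising models, $O(J^3\log J/\epsilon)$ for the bases of any matroid, and $O_\eta(J^{\eta+1}\log J/\epsilon)$ for every $\eta$-spectrally independent distribution.

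We then prove that for every integer $\eta\ge2$ the last bound is optimal up to the factor $\log J$. The exponent $\eta+1$ is necessary even for one explicit distribution that the test knows in advance, and two-sided error can lower it by at most one.

## 1 Introduction

A property test reads a few values of a function and decides whether the function has a given property or is far from having it [RS96, GGR98]. Distance is defined by a probability measure on the domain, and the analysis of a test usually depends heavily on that measure.

The main theorem of Fischer, Kindler, Ron, Safra and Samorodnitsky [FKR+04] says that under any *product* measure, depending on at most $J$ variables is testable with $\mathrm{poly}(J)/\epsilon$ queries. Their basic test chooses all of its queries in advance and never rejects a function that has the property. We extend this theorem, with both features, to unknown measures whose coordinates are dependent, and we determine what the dependence costs.

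### 1.1 Juntas and their tests

Let $\mu$ be a probability measure on a product $\Omega=\prod_{i=1}^n\Omega_i$ of measurable spaces. All functions are assumed measurable. We write $x_I$ for the restriction of $x\in\Omega$ to $I\subseteq[n]$.

A function $f:\Omega\to\{-1,1\}$ is a *$J$-junta* if $f(x)$ is determined by $x_K$ for some set $K$ of at most $J$ coordinates. It is *$\epsilon$-far* if $\Pr_{x\sim\mu}[f(x)\ne g(x)]>\epsilon$ for every $J$-junta $g$.

**Definition 1 (tests).** Let $\mathcal D$ be a class of measures on $\Omega$. A *non-adaptive $(\epsilon,q)$-test over $\mathcal D$* draws at most $q$ independent samples from an unknown $\mu\in\mathcal D$, then chooses at most $q$ points of $\Omega$, and only then receives the values of $f$ at these points. It must accept every $J$-junta, and reject every $\epsilon$-far function, with probability at least $2/3$. It is *one-sided* if it accepts $J$-juntas with probability $1$.

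Testing over a class of measures is discussed in [CFHS26]. For juntas, earlier work treats two extreme cases.

**Product measures.** The non-adaptive tests of [FKR+04] make $O(J^4\log(J+1)/\epsilon)$ queries with one-sided error, and $\tilde O(J^2)/\epsilon$ queries with two-sided error. On the uniform cube, Blais [Bla08] lowered the second bound to $\tilde O(J^{3/2})/\epsilon$, which is nearly optimal [CST+17]. Adaptive tests need only $O(J\log J+J/\epsilon)$ queries [Bla09], and this is optimal for constant $\epsilon$ [Sağ18].

**Arbitrary measures.** On the cube, adaptive tests remain efficient under every measure [CLS+18], and $\tilde O(J/\epsilon)$ queries suffice [Bsh19]. For non-adaptive tests, the method of [HK07] gives $O(2^J/\epsilon)$ queries, and $\Omega(2^{J/3})$ are necessary [CLS+18].

A polynomial non-adaptive test therefore requires some assumption on $\mu$. As far as we know, none was available even for high-temperature Ising models.

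### 1.2 Preview of results

#### 1.2.1 A test for general measures

A *$p$-random set* contains each coordinate independently with probability $p$. Expectation over a $p$-random $R\subseteq[n]$ is denoted by $\mathbb E_{R\sim p}$. The variation of [FKR+04] extends to any measure as follows.

**Definition 2 (variation, block gap).** The *variation* of a bounded function $g:\Omega\to\mathbb R$ on $I\subseteq[n]$ is
$$\mathrm{Vr}_g(I)=\mathbb E_\mu\Big[\big(g-\mathbb E_\mu[g\mid x_{[n]\setminus I}]\big)^2\Big].$$
Let $p=1/(40J)$. We say that $\mu$ has *block gap at least $\gamma$* if for every such $g$ and every set $K$ of at most $J$ coordinates,
$$\mathbb E_{R\sim p}\big[\mathrm{Vr}_g(R\setminus K)\big]\ \ge\ \gamma\,\mathrm{Vr}_g([n]\setminus K).$$

On a finite space this has a familiar meaning. Fix the values of at most $J$ coordinates, and consider the chain that resamples a $p$-random set of the others, conditioned on the rest. The definition asks that this chain have spectral gap at least $\gamma$. Product measures have block gap at least $p$, so the next theorem contains the main theorem of [FKR+04].

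**Theorem 1 (the main result).** *For every $J\ge1$ and $\epsilon,\gamma\in(0,1]$, there is a one-sided non-adaptive $(\epsilon,q)$-test for $J$-juntas over the class of all measures with block gap at least $\gamma$, where*
$$q=O\!\left(\frac{J\,\log(J+1)\,\log(2/\gamma)}{\gamma\,\epsilon}\right).$$

#### 1.2.2 Weakly dependent measures

Two standard notions of weak dependence imply a large block gap. A *pinning* of $\mu$ is the measure obtained by conditioning on the values of a (possibly empty) set of coordinates. When we speak of pinnings we assume that conditional measures exist, as they do for standard Borel spaces and for products, and we ignore null sets of values.

**Definition 3 (weak dependence).** Let $\eta,C\ge1$. The measure $\mu$ is *$\eta$-spectrally independent* if, under every pinning, all bounded functions $\phi_i:\Omega_i\to\mathbb R$ satisfy
$$\mathrm{Var}\Big[\sum_i\phi_i(x_i)\Big]\le\eta\sum_i\mathrm{Var}[\phi_i(x_i)].$$
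It is *$C$-tensorizing* if, under every pinning, every bounded $g$ satisfies $\mathrm{Var}[g]\le C\sum_i\mathrm{Vr}_g(\{i\})$.

Spectral independence was introduced in [ALO20]. In our normalization, product measures have $\eta=1$. The second condition says that Glauber dynamics has spectral gap at least $1/(Cn)$ under every pinning.

**Theorem 2.** *There are one-sided non-adaptive $(\epsilon,q)$-tests for $J$-juntas*

*(a) over all $\eta$-spectrally independent measures, with $q=O\big(\eta\,40^\eta J^{\eta+1}\log(J+1)/\epsilon\big)$;*

*(b) over all $C$-tensorizing measures, with $q=O\big(C^2J^2\log(J+1)/\epsilon\big)$.*

Section 4 applies this to Ising models and to matroids. For product measures it lowers the one-sided bound of [FKR+04] by a factor of $J^2$, although the new content of the theorem is the dependent case.

#### 1.2.3 Lower bound

Each unit of $\eta$ really costs a factor of $J$.

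**Theorem 3.** *For every integer $\eta\ge2$ there are $c>0$ and $J_0$ such that, for $J\ge J_0$ and $0<\epsilon\le1/8$, the following hold on some product of $4J$ finite sets.*

*(a) Every non-adaptive $(\epsilon,q)$-test over the $\eta$-spectrally independent measures has $q\ge cJ^\eta/\epsilon$. If it is one-sided, then $q\ge cJ^{\eta+1}/\epsilon$.*

*(b) There is an explicit $\eta$-spectrally independent measure $\nu$ such that the same bounds, divided by $\log^{2\eta}(J/\epsilon)$, hold for tests over $\{\nu\}$.*

These measures have block gap at least $(40J)^{-\eta}$. At these values of $\gamma$, Theorem 1 is therefore also optimal up to logarithmic factors.

#### 1.2.4 Techniques and their sources

Junta tests usually avoid a dependence on $n$ by partitioning the coordinates at random. The analyses for product measures [FKR+04, Bla09, BWY15] use the sub-additivity of the variation or the Efron–Stein decomposition. Neither is available here. For example, suppose that $x_1=x_2$ is a uniform sign, independent of the other coordinates, and that $f(x)=x_1$. Then the variation vanishes on $\{1\}$ and on $\{2\}$, but not on $\{1,2\}$.

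The variation is still monotone. We apply harmonic analysis to the *set function* $I\mapsto\mathrm{Vr}_f(I)$, whose domain is a discrete cube whatever $\mu$ may be. This produces a set of boundedly many coordinates, which we call a kernel, outside of which a random set serves as well as a specific one.

This step adapts the proof of Friedgut's junta theorem [Fri98]; see [FV16] for a real-valued version. The bias is chosen as in Dinur and Safra [DS05]. The role of the kernel resembles that of the sampled hitting set kernels of [CCE+16]. The passage from spectral independence to a block gap is a known argument (see [CLV21, CE22]), which we prove in the form we need. The lower bound borrows the idea of hidden addressing variables from [CST+17].

### 1.3 Organization of the paper

Section 2 collects the tools. Section 3 describes the test and proves Theorem 1. Section 4 proves Theorem 2 and gives examples. Section 5 proves Theorem 3, and Section 6 lists open problems.

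## 2 Preliminaries

### 2.1 Variation

Fix an arbitrary point $y^*\in\Omega$. For $x\in\Omega$, let $x^I$ be the point that agrees with $y^*$ on $I$ and with $x$ elsewhere. To *probe* $I$, we draw $x\sim\mu$ and query $f(x)$ and $f(x^I)$. The probe *fires* if the two values differ.

**Proposition 2.1.** *Let $f:\Omega\to\{-1,1\}$.*

1. *If $I\subseteq I'$, then $\mathrm{Vr}_f(I)\le\mathrm{Vr}_f(I')$.*
2. *A probe of $I$ fires with probability at least $\mathrm{Vr}_f(I)/4$.*
3. *If $f$ is $\epsilon$-far and $|K|\le J$, then $\mathrm{Vr}_f([n]\setminus K)\ge2\epsilon$.*

*Proof.* The variation on $I$ is the squared $L^2(\mu)$ distance from $f$ to the space of functions of $x_{[n]\setminus I}$. This space shrinks as $I$ grows, which proves item 1. It contains $x\mapsto f(x^I)$, whose squared distance from $f$ is four times the firing probability. This proves item 2.

For item 3 we argue as in [FKR+04]. Let $\bar f=\mathbb E[f\mid x_K]$, and set $\mathrm{sign}(0)=1$. Then
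$$\mathrm{Vr}_f([n]\setminus K)=1-\mathbb E[\bar f^2]\ge1-\mathbb E|\bar f|=2\Pr[f\ne\mathrm{sign}\,\bar f]\ge2\epsilon.\qquad\blacksquare$$

### 2.2 Functions of random sets

For $u:2^{[n]}\to\mathbb R$, let $\partial_iu(R)=u(R\cup\{i\})-u(R\setminus\{i\})$. Differentiating one coordinate at a time gives the Margulis–Russo formula
$$r\,\frac{d}{dr}\mathbb E_{R\sim r}[u]=r\sum_i\mathbb E_{R\sim r}[\partial_iu]=\mathbb E_{R\sim r}\Big[\sum_{i\in R}\partial_iu(R)\Big].\tag{1}$$

**Harmonic analysis.** Fix $0<r\le1/9$, and take norms with respect to an $r$-random $R$. The functions $\chi_S(R)=\prod_{i\in S}(\mathbf 1_{i\in R}-r)/\sqrt{r(1-r)}$ form an orthonormal basis. If $u=\sum_S\hat u(S)\chi_S$, then
$$\sqrt{r(1-r)}\;\partial_iu=\sum_{S\ni i}\hat u(S)\chi_{S\setminus\{i\}}.\tag{2}$$

Let $g^{\le d}$ be the part of $g$ of degree at most $d$. Hypercontractivity [OD14, Theorem 10.21] states that $\|g^{\le d}\|_4\le(\sqrt3\,r^{-1/4})^d\|g^{\le d}\|_2$. By Hölder's inequality, $\|g^{\le d}\|_2^2\le\|g\|_{4/3}\|g^{\le d}\|_4$. Since $3/\sqrt r\le1/r$, every $g$ with values in $[0,1]$ therefore satisfies
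$$\|g^{\le d}\|_2^2\le r^{-d}\|g\|_{4/3}^2\le r^{-d}(\mathbb E g)^{3/2}.\tag{3}$$

**Random partitions.** A *random partition into $s$ parts* assigns each coordinate to one of $s$ parts, uniformly and independently. The indicators "coordinate $i$ lies in part $j$" are negatively associated. Negative association is preserved by independent unions and by taking non-decreasing functions of disjoint sets of variables, and it implies Hoeffding's bound [DR98]. We use the following consequence.

**Lemma 2.2.** *Let $B_1,\dots,B_{sL}$ be the parts of $L$ independent random partitions into $s$ parts. Let $\mathcal F$ be a family of sets that is closed under supersets and contains a $(1/s)$-random set with probability at least $1/2$. Then the probability that fewer than $sL/4$ indices $j$ have $B_j\in\mathcal F$ is at most $e^{-sL/8}$.*

## 3 The cover test

If $f$ is determined by $x_K$, then $K$ meets every set whose probe fires. The test probes many sparse sets and checks whether such a $K$ can exist.

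Suppose that $f$ is $\epsilon$-far. A probe of a $p$-random set refutes any fixed $K$ with probability $\Omega(\gamma\epsilon)$, so $O(J\log n/(\gamma\epsilon))$ independent probes refute all of them. The difficulty is to remove the dependence on $n$. When $n$ is huge, a single coordinate lies in all of the probed sets. We prevent this by building the sets out of random partitions.

**The parameters of the test.** The test is given $J,\epsilon,\gamma$ and a positive integer $D$, to be chosen later. Set
$$p=\frac1{40J},\qquad s=\frac1{2p}=20J,\qquad h=\frac{100D^3}{\gamma^2p^{20D+1}},\qquad N=\Big\lceil10\,(12h/\gamma)^2\Big\rceil,$$
$$L=\Big\lceil\frac8s\ln\frac{200}\gamma\Big\rceil,\qquad T=\Big\lceil\frac{250}{\gamma\epsilon}\big(J\ln(N+1)+sL+3\big)\Big\rceil.$$

**The cover test.**

1. Choose a random partition of $[n]$ into $N$ *fine parts*.
2. Independently choose $L$ random partitions into $s$ parts. List their parts as the *coarse parts* $B_1,\dots,B_{sL}$.
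3. Perform $T$ independent rounds. In each round, select every fine part independently with probability $2p$, and let $A$ be the union of the selected parts. Choose $j\in[sL]$ uniformly, and probe $A\cup B_j$.
4. Accept if and only if some set of at most $J$ coordinates meets every set whose probe fired.

**Properties of the test.** The test is non-adaptive, and it accepts every $J$-junta under every measure. It uses $T$ samples and $2T$ queries, where
$$T=O\!\left(\frac{J\big(D\log(J+1)+\log(1/\gamma)\big)}{\gamma\epsilon}\right).\tag{4}$$

### 3.1 Soundness of the cover test

For the rest of this section, $\mu$ has block gap at least $\gamma$ and $f$ is $\epsilon$-far. Define, for $|K|\le J$,
$$\psi(I)=\min\Big\{1,\frac{\mathrm{Vr}_f(I)}{2\epsilon}\Big\},\qquad U_K(I)=\frac{\mathrm{Vr}_f(I\setminus K)}{\mathrm{Vr}_f([n]\setminus K)}.$$
By Proposition 2.1, both functions are monotone, $0\le U_K\le\psi\le1$, and a probe of $I$ fires with probability at least $\epsilon\psi(I)/2$. Also let
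$$m_K(r)=\mathbb E_{R\sim r}[U_K(R)],\qquad w_K(r)=\mathbb E_{R\sim r}\big[\sqrt{U_K(R)}\big].$$
These are non-decreasing polynomials in $r$. The block gap gives $\gamma\le m_K(r)\le w_K(r)\le1$ for $p\le r\le1$.

**Definition 4 (regular sets).** A set $K$ is *$D$-regular* if some $r\in[p,2p]$ satisfies both $r\,m_K'(r)\le D\,m_K(r)$ and $r\,w_K'(r)\le D$.

**Proposition 3.1 (soundness).** *If every set of at most $J$ coordinates is $D$-regular, then the cover test rejects $f$ with probability at least $2/3$.*

*Proof of Theorem 1.* Take $D=\lceil2\log_2(2/\gamma)\rceil$, and fix $K$. As $\ln r$ runs over the interval $[\ln p,\ln 2p]$, the function $\ln(m_Kw_K)$ grows by at most $2\ln(1/\gamma)$. By the mean value theorem, some $r\in[p,2p]$ has
$$\frac{r\,m_K'(r)}{m_K(r)}+\frac{r\,w_K'(r)}{w_K(r)}\le2\log_2(1/\gamma)\le D.$$
Both terms are non-negative and $w_K\le1$, so $K$ is $D$-regular. The theorem follows from Proposition 3.1 and (4). ∎

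To prove Proposition 3.1, we measure a set by the variation that it typically reaches when a random set is added to it.

**Definition 5 (value, kernel).** The *value* $v(Z)$ of $Z\subseteq[n]$ is the largest $t\in[0,1]$ for which
$$\Pr_{W\sim2p}[\psi(Z\cup W)\ge t]\ge1/2.$$
A set $H\subseteq[n]$ is a *kernel* if every $K$ with $|K|\le J$ satisfies
$$\mathbb E_{R\sim2p}\big[v(R\cap H)\,\mathbf 1_{R\cap K=\emptyset}\big]\ge\gamma/10.\tag{5}$$

Since $\psi$ is monotone, so is $v$.

**Lemma 3.2.** *If every set of at most $J$ coordinates is $D$-regular, then there is a kernel of size at most $12h/\gamma$.*

We first derive soundness from this lemma.

*Proof of Proposition 3.1.* Fix such a kernel $H$. It does not depend on the choices made by the test. With probability at least $1-\binom{|H|}2/N\ge0.95$, the elements of $H$ lie in distinct fine parts.

Call $Z\subseteq H$ *good* if at least a quarter of the indices $j$ satisfy $\psi(Z\cup B_j)\ge v(Z)$. By Lemma 2.2, a fixed $Z$ fails to be good with probability at most $e^{-sL/8}\le\gamma/200$. By Markov's inequality, with probability at least $0.9$ the coarse parts are such that
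$$\Pr_{R\sim2p}[R\cap H\text{ is not good}]\le\gamma/20.\tag{6}$$
Fix partitions with both properties.

A *candidate* is a pair $(\mathcal A,\mathcal B)$, where $\mathcal A$ is a set of at most $J$ indices of fine parts and $\mathcal B$ is a set of at most $JL$ indices of coarse parts. A round *refutes* the candidate if it uses none of these indices and its probe fires.

If the test accepts, then the parts that meet the set found in Step 4 form a candidate that no round refutes. We show that such a candidate is unlikely to exist.

Fix a candidate, and let $K$ consist of the elements of $H$ that lie in the parts indexed by $\mathcal A$. The fine partition separates $H$, so $|K|\le J$, and in each round $Z=A\cap H$ is a $2p$-random subset of $H$. Condition on a good $Z$ that is disjoint from $K$.

- The parts of $\mathcal A$ that meet $H$ are not selected. With probability at least $(1-2p)^J\ge0.95$, the other parts of $\mathcal A$ are not selected either.
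- Independently, with probability at least $\frac14-\frac Js=\frac15$, the index $j$ lies outside $\mathcal B$ and satisfies $\psi(Z\cup B_j)\ge v(Z)$.
- When both events occur, the probe fires with probability at least $\epsilon\psi(A\cup B_j)/2\ge\epsilon v(Z)/2$.

By (5), (6) and the bound $v\le1$, a round refutes the candidate with probability at least
$$0.95\cdot\frac15\cdot\frac\epsilon2\cdot\Big(\frac\gamma{10}-\frac\gamma{20}\Big)\ge\frac{\gamma\epsilon}{250}.$$
There are at most $(N+1)^J2^{sL}$ candidates. By the choice of $T$, the probability that one of them survives all rounds is at most $e^{-3}<0.05$. Altogether, the test rejects with probability at least $0.8$. ∎

### 3.2 Finding a kernel

We first satisfy (5) for a single set $K$.

**Lemma 3.3.** *If $|K|\le J$ and $K$ is $D$-regular, then there is a set $H_K\subseteq[n]\setminus K$ of size at most $h$ with $\mathbb E_{R\sim2p}[v(R\cap H_K)]\ge\gamma/5$.*

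*Proof.* Take $r$ from Definition 4, and let $R$ be $r$-random. Put $u=\sqrt{U_K}$ and $m=\mathbb E[u^2]=m_K(r)\ge\gamma$. Each $\partial_iu$ takes values in $[0,1]$. Regularity and (1) give
$$r\sum_i\mathbb E[\partial_iU_K]\le Dm,\qquad r\sum_i\mathbb E[\partial_iu]\le D.\tag{7}$$
Set
$$d=10D,\qquad\tau=\Big(\frac{\gamma p^d}{10D}\Big)^2,\qquad H_K=\{i:\mathbb E[\partial_iu]\ge\tau\}.$$
The function $u$ does not depend on the coordinates in $K$, so $H_K\cap K=\emptyset$. By (7), $|H_K|\le D/(p\tau)=h$.

**High degrees.** By monotonicity, $(\partial_iu)^2\le\partial_iU_K$. So (2) and (7) give
$$\sum_S|S|\,\hat u(S)^2=r(1-r)\sum_i\mathbb E[(\partial_iu)^2]\le Dm.$$
Hence the sets with $|S|>d$ carry Fourier weight at most $m/10$.

**Low degrees.** By (2), (3) and (7),
$$\sum_{\substack{S\not\subseteq H_K\\|S|\le d}}\hat u(S)^2\le r\sum_{i\notin H_K}\|(\partial_iu)^{\le d}\|_2^2\le p^{-d}\sqrt\tau\cdot r\sum_i\mathbb E[\partial_iu]\le\frac\gamma{10}\le\frac m{10}.$$

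**From variance to value.** For $Z\subseteq H_K$, let $\alpha(Z)$ and $\sigma(Z)$ be the mean and standard deviation of $u(R)$ given $R\cap H_K=Z$. The two bounds above show that
$$\mathbb E[\sigma^2]=\sum_{S\not\subseteq H_K}\hat u(S)^2\le\frac m5,\qquad\mathbb E[\alpha^2]=m-\mathbb E[\sigma^2]\ge\frac{4m}5.$$

By Cantelli's inequality, given $R\cap H_K=Z$ we have $u(R)\ge\alpha(Z)-\sigma(Z)$ with probability at least $1/2$. Since $r\le2p$, we can couple $R\setminus H_K$ with a $2p$-random set $W$ that contains it. Then $\psi(Z\cup W)\ge u(R)^2$. It follows that
$$\alpha(Z)\le\sqrt{v(Z)}+\sigma(Z).$$
The triangle inequality in $L^2$ now gives
$$\sqrt{\mathbb E[v(R\cap H_K)]}\ge\sqrt{4m/5}-\sqrt{m/5}=\sqrt{m/5}\ge\sqrt{\gamma/5}.$$
Since $v$ is monotone, raising the density of $R$ from $r$ to $2p$ does not decrease this expectation. ∎

There are about $n^J$ sets $K$, but a potential argument shows that a few of the sets $H_K$ serve for all of them.

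*Proof of Lemma 3.2.* Let $\Phi(H)=\mathbb E_{R\sim2p}[v(R\cap H)]$, which lies in $[0,1]$. Start with $H=\emptyset$. As long as some $K$ violates (5), replace $H$ by $H'=H\cup H_K$.

The difference $v(R\cap H')-v(R\cap H)$ is non-negative, and $R\cap H_K$ is independent of $R\cap K$. Therefore
$$\begin{aligned}\Phi(H')-\Phi(H)&\ge\mathbb E\big[\big(v(R\cap H_K)-v(R\cap H)\big)\mathbf 1_{R\cap K=\emptyset}\big]\\&\ge(1-2p)^J\,\frac\gamma5-\frac\gamma{10}\ \ge\ 0.09\gamma.\end{aligned}$$
The process stops after at most $12/\gamma$ steps, and each step adds at most $h$ coordinates. ∎

This completes the proof of Theorem 1.

## 4 Weakly dependent measures

### 4.1 Spectral independence

The following inequality supplies both a block gap and a small value of $D$.

**Lemma 4.1.** *If $\mu$ is $\eta$-spectrally independent, then for every bounded $g$ and every $I\subseteq[n]$,*
$$\sum_{i\in I}\big(\mathrm{Vr}_g(I)-\mathrm{Vr}_g(I\setminus\{i\})\big)\le\eta\,\mathrm{Vr}_g(I).$$

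*Proof.* Work under a pinning of $[n]\setminus I$. For $i\in I$ let $\phi_i=\mathbb E[g\mid x_i]$, and let $V=\sum_{i\in I}\mathrm{Var}[\phi_i]$. Then
$$V=\mathrm{Cov}\Big[g,\sum_{i\in I}\phi_i\Big]\le\sqrt{\mathrm{Var}[g]\cdot\eta V},$$
so $V\le\eta\,\mathrm{Var}[g]$.

Now average over the pinned values. The average of $\mathrm{Var}[g]$ is $\mathrm{Vr}_g(I)$. By the law of total variance, the average of $\mathrm{Var}[\phi_i]$ is $\mathrm{Vr}_g(I)-\mathrm{Vr}_g(I\setminus\{i\})$. ∎

*Proof of Theorem 2(a).* Fix $g$ and $K$, and let $m(r)=\mathbb E_{R\sim r}[\mathrm{Vr}_g(R\setminus K)]$. Lemma 4.1 and (1) give $r\,m'(r)\le\eta\,m(r)$. Thus $m(r)/r^\eta$ is non-increasing, and $m(p)\ge p^\eta m(1)$. So the block gap is at least $p^\eta$.

Next let $f$ be $\epsilon$-far and $|K|\le J$. We have just seen that $r\,m_K'(r)\le\eta\,m_K(r)$. Let $u=\sqrt{U_K}$. If $u(R)>0$, then
$$\sum_{i\in R}\partial_iu(R)\le\sum_{i\in R}\frac{\partial_iU_K(R)}{u(R)}\le\eta\,u(R)\le\eta.$$
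If $u(R)=0$, the left side vanishes. By (1), $r\,w_K'(r)\le\eta$, so $K$ is $\lceil\eta\rceil$-regular.

Apply Proposition 3.1 and (4) with $D=\lceil\eta\rceil$ and $\gamma=(40J)^{-\eta}$. ∎

### 4.2 Tensorizing measures

**Lemma 4.2.** *A $C$-tensorizing measure is $C$-spectrally independent and has block gap at least $p/(2C)$.*

*Proof.* The first claim was observed in [AJK+24]. It holds because $g=\sum_i\phi_i(x_i)$ satisfies $\mathrm{Vr}_g(\{i\})\le\mathrm{Var}[\phi_i]$.

For the second claim, work under a pinning of $K$. Run the stationary continuous-time Glauber dynamics $(X_t)$, in which each coordinate outside $K$ is resampled, given the others, whenever its rate-one Poisson clock rings. Its Dirichlet form is $\sum_i\mathrm{Vr}_g(\{i\})$, so its spectral gap is at least $1/C$. Choose $t$ with $e^{-t}=1-p$. Then
$$\mathbb E\big[(g(X_0)-g(X_t))^2\big]\ge2\big(1-(1-p)^{1/C}\big)\mathrm{Var}[g]\ge\frac{2p}C\,\mathrm{Var}[g].$$

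The set $R$ of coordinates whose clocks ring by time $t$ is a $p$-random subset of $[n]\setminus K$. Given the clocks, $X_0$ and $X_t$ both have the stationary law, and they agree outside $R$. Subtracting $\mathbb E[g\mid x_{[n]\setminus R}]$ from $g$ therefore leaves $g(X_0)-g(X_t)$ unchanged. By the triangle inequality, the conditional second moment of this difference is at most $4\mathrm{Vr}_g(R)$.

Hence $\mathbb E[\mathrm{Vr}_g(R)]\ge\frac p{2C}\mathrm{Var}[g]$. Averaging over the pinned values finishes the proof. ∎

*Proof of Theorem 2(b).* By Lemma 4.2 and the proof of part (a), Proposition 3.1 applies with $D=\lceil C\rceil$ and $\gamma=1/(80CJ)$. Substitute these values in (4). ∎

### 4.3 Examples

**Corollary 4.3.** *$J$-juntas have one-sided non-adaptive $(\epsilon,q)$-tests over the following classes.*

1. *Ising models $\mu(x)\propto\exp(\frac12\langle x,Gx\rangle+\langle b,x\rangle)$ on $\{-1,1\}^n$, where $b$ is arbitrary and $G$ is symmetric with eigenvalues in $[0,1-\delta]$. Here $q=O(\delta^{-2}J^2\log(J+1)/\epsilon)$.*
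2. *Uniform measures on the bases of a matroid, viewed as points of $\{0,1\}^n$. These include slices of the cube and uniform spanning trees. Here $q=O(J^3\log(J+1)/\epsilon)$.*

*Proof.* Eldan, Koehler and Zeitouni [EKZ22] proved that these Ising models satisfy $\delta\,\mathrm{Var}[g]\le\sum_i\mathrm{Vr}_g(\{i\})$. A pinning changes $b$ and replaces $G$ by a principal submatrix, so the models are $(1/\delta)$-tensorizing.

For a matroid, let $\theta_i=\Pr[x_i=1]$. The generating polynomial of the bases is log-concave on the positive orthant [AOV18]. Its logarithmic Hessian at the all-ones vector is $\mathrm{Cov}[x]-\mathrm{diag}(\theta)$, so $\mathrm{Var}[\sum a_ix_i]\le\sum\theta_ia_i^2$. The dual matroid gives the same bound with $1-\theta_i$ in place of $\theta_i$.

Write $a_i=(1-\theta_i)a_i+\theta_ia_i$, and apply one bound to each summand. We get
$$\mathrm{Var}\Big[\sum a_ix_i\Big]\le2\sum\big(\theta_i(1-\theta_i)^2+(1-\theta_i)\theta_i^2\big)a_i^2=2\sum\mathrm{Var}[a_ix_i].$$
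Pinnings correspond to minors, so the measure is $2$-spectrally independent. ∎

## 5 Lower bounds

In this section constants may depend on the integer $\eta\ge2$, and $J$ is sufficiently large. We may assume that $q\le J^{\eta+1}/\epsilon$. Let $n=4J$, and let $\Lambda$ be an even integer that is sufficiently large in terms of $\eta,J,\epsilon$.

**Idea of the proof.** The measure stores each of many independent labels in $\eta$ coordinates. The function uses a hidden set of coordinates as an address, so two queries can be usefully compared only when they are close. It also corrects inconsistent copies of a label. As a result, each query examines only a few of the $\Theta(J^\eta)$ labels.

### 5.1 The measure and the function

**The measure $\nu$.** Call the $\eta$-element subsets of $[n]$ *edges*. An element of $\Omega_i$ assigns a label in $[\Lambda]$ to every edge that contains $i$. To draw $x\sim\nu$, choose independent uniform labels $\ell_e$ for all edges, and let $x_i=(\ell_e)_{e\ni i}$.

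**Lemma 5.1.** *The measure $\nu$ is $\eta$-spectrally independent.*

*Proof.* A pinning fixes some labels and leaves the others independent. Take the Efron–Stein decomposition $\phi_i=\sum_F\phi_{i,F}$ over sets $F$ of edges with unfixed labels. The term $\phi_{i,F}$ vanishes unless $i$ lies in every edge of $F$. For non-empty $F$, at most $\eta$ coordinates do so. By orthogonality and Cauchy–Schwarz,
$$\mathrm{Var}\Big[\sum_i\phi_i\Big]=\sum_{F\ne\emptyset}\Big\|\sum_i\phi_{i,F}\Big\|_2^2\le\eta\sum_{F\ne\emptyset}\sum_i\|\phi_{i,F}\|_2^2=\eta\sum_i\mathrm{Var}[\phi_i].\qquad\blacksquare$$

**Decoding the labels.** Let $M$ be a $(1/8)$-random set. With probability at least $0.99$ we have $2\le|M|\le3J/4$. The *address* of a point $x\in\Omega$ is $x_M$.

Two coordinates *clash* in $x$ if they assign different labels to a common edge. A coordinate $i\notin M$ is *trusted* in $x$ if no two coordinates of $M\cup\{i\}$ clash. For an edge $e$ disjoint from $M$, let $\lambda_e(x)$ be the label given to $e$ by its smallest trusted coordinate, or $\bot$ if it has none.

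Note that $\lambda_e(x)$ depends only on $x_{M\cup e}$, and that it equals $\ell_e$ on the support of $\nu$.

**The function.** Let $\rho=8\epsilon/\binom{2J}\eta$. For every address $a$, choose an independent uniform sign $\xi(a)$. Declare every pair $(a,e)$ with $e\cap M=\emptyset$ to be *active*, independently with probability $\rho$. With the convention $(-1)^\bot=1$, set
$$f(x)=\xi(x_M)\prod_{e:\ (x_M,e)\text{ active}}(-1)^{\lambda_e(x)}.$$

**Lemma 5.2.** *With probability at least $0.98$, the function $f$ is $\epsilon$-far under $\nu$.*

*Proof.* Fix $M$ with $2\le|M|\le3J/4$. Under $\nu$, the address is uniform over a set of at least $\Lambda$ values.

Fix $K$ with $|K|\le J$. At least $\binom{2J}\eta$ edges avoid $K\cup M$. An address forms an active pair with one of them with probability at least $1-e^{-8\epsilon}\ge4\epsilon$, independently of the other addresses. By the Chernoff bound, more than a $2\epsilon$ fraction of the addresses in the support do so, except with probability $e^{-\epsilon\Lambda/2}$.

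For such an address, $f$ is balanced given $x_{K\cup M}$. So every function of $x_K$ differs from $f$ with probability greater than $\epsilon$. For large $\Lambda$, a union bound over $K$ costs at most $0.01$. ∎

### 5.2 What a test must find

Let $Q$ be the set of queries. It is chosen independently of $M$, of the signs, and of the active pairs. Call $(a,e)$ *split* if $\lambda_e$ is not constant on $\{x\in Q:x_M=a\}$, and let $X$ be the number of split pairs.

**Lemma 5.3.** *Let $\mathcal E$ be an event of probability at least $0.98$ that is determined before the signs and the active pairs are drawn. Suppose that $\mathbb E[X\mathbf 1_{\mathcal E}]\le\beta q$. Then a correct test has $q=\Omega(J^\eta/(\beta\epsilon))$, and a correct one-sided test has $q=\Omega(J^{\eta+1}/(\beta\epsilon))$.*

*Proof.* Let $Y$ count the pairs that are both split and active. Then $\mathbb E[Y\mathbf 1_{\mathcal E}]\le\rho\beta q$. By Lemma 5.2, the test rejects $f$ with probability greater than $0.65$.

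**Two-sided tests.** For each address $a$ that occurs in $Q$, multiply $\xi(a)$ by the constant factors contributed by its active pairs that are not split. Call the result $\xi'(a)$, and let $\xi'=\xi$ on the other addresses.

Given $M$ and all choices of the test, the signs $\xi'$ are still independent and uniform. So $f_0(x)=\xi'(x_M)$ is distributed as a function drawn independently of the test, and it is a $J$-junta when $|M|\le J$. The test therefore rejects $f_0$ with probability at most $1/3+0.01<0.35$.

If $Y=0$, then $f$ and $f_0$ agree on $Q$. Hence $\Pr[Y\ge1]\ge0.3$, and $\rho\beta q\ge0.28$.

**One-sided tests.** Let $K$ be the union of $M$ and the edges of the pairs counted by $Y$. Two queries that agree on $K$ have the same address and the same factor for every active edge. So $f$ agrees on $Q$ with some function of $x_K$.

There are finitely many $J$-juntas, and a one-sided test accepts each with probability $1$. Almost surely, then, it rejects only if $|M|+\eta Y>J$. It follows that $\mathcal E$ and $Y>J/(4\eta)$ hold together with probability at least $0.65-0.01-0.02>1/2$. Hence $\rho\beta q\ge J/(8\eta)$.

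Both claims follow, since $\rho=O(\epsilon/J^\eta)$. ∎

It remains to count split pairs. Write $\Delta(x,y)$ for the set of coordinates on which $x$ and $y$ differ.

### 5.3 An unknown measure

*Proof of Theorem 3(a).* Rename the elements of each $\Omega_i$ by an independent uniform permutation, and run the test on the renamed versions of $\nu$ and $f$. Renaming preserves spectral independence, juntas and distances, so Lemma 5.3 still applies. We describe samples and queries by their original names. Consider two conditions.

1. No two samples give the same label to the same edge.
2. If distinct coordinates $i$ and $j$ do not clash in a query $x$, then $x_i$ is the $i$'th coordinate of some sample.

Condition 1 fails with probability at most $q^2n^\eta/\Lambda$.

For condition 2, fix the samples, their new names, and the coins of the test. If a query uses a name in coordinate $i$ that no sample has there, then $x_i$ is uniform over all but at most $q$ elements of $\Omega_i$, independently of $x_j$. For $\Lambda\ge2q$, it agrees with $x_j$ on a fixed edge containing $i$ and $j$ with probability at most $2/\Lambda$. So condition 2 fails with probability at most $2qn^2/\Lambda$.

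For large $\Lambda$, both conditions hold with probability at least $0.99$. They are independent of $M$. Let $\mathcal E$ be the event that they hold and that $|M|\ge2$.

Assume $\mathcal E$. Then two coordinates of a query avoid a clash exactly when both are copied from the same sample, and this sample is unique. An address that contains a clash has no trusted coordinates, and hence no split pairs. Any other address of a query $x$ equals $z_M$ for a unique sample $z$. The trusted coordinates of $x$ are then those outside $M\cup\Delta(x,z)$. Thus $\lambda_e(x)$ is the label of $e$ in $z$ unless $e\subseteq\Delta(x,z)$.

Averaging over $M$, a query $x$ contributes at most
$$\sum_z(7/8)^{|\Delta(x,z)|}\,|\Delta(x,z)|^\eta$$
split pairs, where $z$ ranges over the samples that agree with $x$ in some coordinate. Different samples agree with $x$ on disjoint sets of coordinates. So the sum has at most $n$ terms, and at most one of them has $|\Delta(x,z)|<n/2$. It is therefore at most
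$$\max_{d\ge0}\,(7/8)^dd^\eta+n^{\eta+1}(7/8)^{n/2}=O(1).$$
Lemma 5.3 applies with $\beta=O(1)$. ∎

### 5.4 A known measure

*Proof of Theorem 3(b).* Now the test may use any set $Q$ of $q$ points. For $x\in Q$, the *clash graph* of $x$ joins the pairs of coordinates that clash in $x$. Let $\mathcal E$ be the event that the following hold for all $x,y\in Q$.

1. If $|\Delta(x,y)|>t$, then $M$ meets $\Delta(x,y)$.
2. Every vertex of degree greater than $t$ in the clash graph of $x$ has a neighbor in $M$.
3. If that graph has a matching of size greater than $t$, then two coordinates of $M$ clash in $x$.

The probability that $\mathcal E$ fails is at most $(q^2+qn)(7/8)^t+q(63/64)^t$. This is below $0.01$ for some positive integer $t=O(\log(J/\epsilon))$.

Assume $\mathcal E$. As before, we may ignore addresses that contain a clash. For any remaining query $x$, item 3 gives a vertex cover of its clash graph of size at most $2t$. Let $F(x)$ consist of this cover together with the neighbors of those of its vertices whose degree is at most $t$. Then $|F(x)|\le2t(t+1)$.

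Take $j\notin F(x)\cup M$. All neighbors of $j$ lie in the cover and have degree greater than $t$. By item 2, each of them clashes with a coordinate of $M$. So none of them is trusted, and none belongs to $M$. Therefore $j$ is trusted and clashes with no trusted coordinate. In particular, for every edge $e\ni j$ disjoint from $M$, the value $\lambda_e(x)$ is the label of $e$ in $x_j$.

It follows that if $x$ and $y$ have the same address and $\lambda_e(x)\ne\lambda_e(y)$, then
$$e\subseteq F(x)\cup F(y)\cup\Delta(x,y).$$
By item 1, this set has at most $9t^2$ elements. Comparing each query with one fixed query of the same address, we get $X\le q(9t^2)^\eta$. Lemma 5.3 applies with $\beta=O(\log^{2\eta}(J/\epsilon))$. ∎

## 6 Open problems and remarks

**The remaining gaps.** For one-sided tests and integer $\eta\ge2$, Theorems 2 and 3 differ by a factor of $\log J$. For two-sided tests we have only placed the exponent between $\eta$ and $\eta+1$. For non-integer $\eta>2$, our lower bounds apply with $\lfloor\eta\rfloor$ in place of $\eta$.

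**Boolean variables.** The upper bounds hold for all alphabets, but the lower bound uses large ones. Is the exponent $\eta+1$ necessary on $\{0,1\}^n$? In particular, does the class of matroids require about $J^3$ queries?

**Running time.** Our results concern samples and queries. The last step of the cover test solves a hitting set problem, and we do not know how to attain the same bounds in time polynomial in $J$.
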